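\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\pf}{\head{\emph{Proof}:}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{A Stochastic Maximum Principle with Memory Conditions\\ for a Generalized Volterra Control System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of a stochastic integro-differential equation whose drift and diffusion contain weighted integrals of the past state and the past control. The control domain is closed and convex, and the rows of the kernels are bounded in $L^1$. We first obtain the maximum principle of Li and Han without their smallness condition on the adjoint equation. For twice differentiable coefficients we then add pointwise conditions in the directions where the Hamiltonian degenerates. A state kernel of type $(t-s)^{\beta-1}$, $0<\beta<1$, forces an equality that links the memory to the controlled noise; for $\beta\ge\frac12$ this needs a compatibility condition on the control kernel. A control kernel of type $(t-s)^{\alpha-1}$, $0<\alpha<1$, forces a sector condition of half-angle $(1-\alpha)\pi/2$ in the two-sided degenerate directions. The diffusion may depend on the control, and no Malliavin regularity is assumed. A linear quadratic problem shows that the angle is sharp.
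\end{abstract}

\section{Introduction}

Integro-differential equations describe systems that respond to an average of their history, as happens in population dynamics, viscoelasticity and economics. When such a system is controlled and disturbed by noise, optimal controls are sought through a maximum principle. Peng \cite{Peng} proves the principle for diffusions with a general control domain. Wang \cite{Wang} treats stochastic Volterra integro-differential equations, Hamaguchi \cite{Ham1} Volterra integral equations with delay, and Cheng \cite{Cheng} equations with infinite delay. For non-convex domains, Wang and Yong \cite{WY} and Hamaguchi \cite{Ham2} develop spike variations for Volterra equations, and Meng et al.\ \cite{MSWZ} and Li \cite{FLi} do so for delay systems.

These principles give no information in directions where the Hamiltonian is flat. For ordinary differential equations the classical tests in such directions are due to Kelley \cite{Kelley} and Goh \cite{Goh}. For diffusions without memory, Bonnans and Silva \cite{BS} obtain an integral second order condition. Tang \cite{Tang} obtains a pointwise one when the diffusion is uncontrolled. Zhang and Zhang \cite{ZZ} and Frankowska et al.\ \cite{FZZ} allow a controlled diffusion, and use Malliavin regularity to reach pointwise conditions. For deterministic fractional and weakly singular systems, second order conditions are given by Yusubov and Mahmudov \cite{YM1,YM2} and by Gasimov and Mahmudov \cite{GM}.

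Our subject is the Volterra control system of Li and Han \cite{LH},
\begin{equation}\label{state}
\left\{\begin{array}{l}
dX_t=b(t,Z_t)\,dt+\sigma(t,Z_t)\,dW_t,\qquad X_0=x_0,\\[2pt]
Z_t=\Big(X_t,\ \int_0^tk(t,s)X_s\,ds,\ u_t,\ \int_0^tl(t,s)u_s\,ds\Big),
\end{array}\right.
\end{equation}
with a closed convex control domain and the cost function
\begin{equation}\label{cost}
J(u)=E\Big[\int_0^Tf(t,Z_t)\,dt+g(X_T)\Big].
\end{equation}
Their main theorem is a first order variational inequality. Its adjoint equation is solved in \cite[Lemma 3.3]{LH} under the restriction $M_1M_2<8^{-1}T^{-1/2}$, where $M_1,M_2$ bound the coefficients.

We remove this restriction and, more importantly, strengthen the conclusion. Suppose for illustration that the coefficients are twice differentiable, that $k=l=(t-s)^{\alpha-1}$ with $0<\alpha<1$, and that the optimal control is interior. Write $z=(x,y,u,v)$ for the four arguments, and let $\HH$ be the Hessian of the Hamiltonian, corrected by a second order adjoint process as in \cite{Peng}. Then $\HH_{uu}\ge0$, and Theorem 3.1 shows that for all $a,a'\in\ker\HH_{uu}$ and every column $\sigma^j$ of $\sigma$,
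\[
\HH_{uy}\,\sigma_u^j\,a=0,\qquad
|\ip a{\HH_{uv}a'}-\ip{a'}{\HH_{uv}a}|\le\cot\frac{\pi\alpha}2\,\big(\ip a{\HH_{uv}a}+\ip{a'}{\HH_{uv}a'}\big).
\]
The first condition comes from the interaction of noise and memory, and is void if either is absent. The theorem also covers controls on the boundary and kernels that are not of convolution type. It includes a Kelley type condition for $\alpha<\frac12$ and, in directions that leave the diffusion unchanged, a Goh type condition for kernels such as $1/t$. To our knowledge these conditions are new for stochastic systems with memory. They do not follow from a minimum condition of Peng's type, as Section 4 shows.

The main difficulty is the one pointed out in \cite{ZZ}. A perturbation of duration $h$ creates an It\^o term whose natural bound is $h^{3/2}$, while the memory term we want to see has size $h^{1+\alpha}$. We show that optimality itself converts the It\^o term into a drift term. The remaining correlations are estimated by the dyadic chaining of Rademacher and Menshov, so that no backward equation for the second order adjoint process is needed. Defining that process by a conditional expectation follows \cite{DM,FHT}. Oscillating variations go back to \cite{Kelley,Goh}, and the Fourier test for positivity of a Volterra form is classical \cite{GLS}.

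Section 2 deals with the state equation and its linearization. Section 3 states and proves the maximum principle. Section 4 uses linear quadratic problems to show its sharpness.

\section{A generalized stochastic Volterra integro-differential equation}

Let $W$ be an $m$-dimensional Brownian motion independent of a $\sigma$-field $\cF_0$, let $(\cF_t)_{t\le T}$ be the augmented filtration generated by both, and let $x_0\in L^2(\cF_0;\R^d)$. We write $E_t=E[\,\cdot\,|\cF_t]$, meaning the optional projection for processes, and $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. Repeated indices $j,j'$ are summed from $1$ to $m$. The letter $C$ denotes varying constants.

The kernels $k,l$ are Borel, scalar or square-matrix valued, and zero for $s\ge t$. The corresponding integral operators are $K$ and $L$. The functions $b,\sigma^j,f$ are Borel in $(t,z)$, where $z=(x,y,u,v)\in\R^d\times\R^d\times\R^{d'}\times\R^{d'}$. We use the following assumptions.
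\begin{itemize}
\item[(H1)] $\sup_t\int_0^t(|k(t,s)|+|l(t,s)|)\,ds\le M<\infty$.
\item[(H2)] $b,\sigma,f,g$ are $C^1$ in the space variables. The functions $b(t,0)$, $\sigma(t,0)$, $f(t,0)$, $b_z$, $\sigma_z$ are bounded, $|f_z|\le C(1+|z|)$, and $|g_x|\le C(1+|x|)$.
\item[(H3)] $b,\sigma,f,g$ are $C^2$ in the space variables, with bounded second derivatives.
\end{itemize}
Conditions (H1) and (H2) are in force throughout. Let $U\subset\R^{d'}$ be closed and convex. A progressive $U$-valued process $u$ is admissible if
\[
E\int_0^T\Big[|u_t|^2+\Big(\int_0^t|l(t,s)||u_s|\,ds\Big)^2\Big]dt<\infty .
\]
For convolution kernels and for $l=1/t$, the first term controls the second by the inequalities of Young and Hardy.

\head{Lemma 2.1} For every admissible $u$, equation \eqref{state} has a unique continuous solution with $E\sup_t|X_t|^2<\infty$.

\pf We have $|(Kx)_t|\le M\sup_{s\le t}|x_s|$. So the differences of successive Picard iterates satisfy $e_{i+1}(t)\le C\int_0^te_i(s)ds$, where $e_i(t)=E\sup_{s\le t}|X^{i+1}_s-X^i_s|^2$. This gives convergence. The same estimate and Gronwall's lemma give uniqueness. \done

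Fix an admissible control and evaluate all derivatives along it. For an adapted c\`adl\`ag input $N$, consider
\begin{equation}\label{lin}
x_t=N_t+\int_0^t(b_xx+b_yKx)\,ds+\int_0^t(\sigma^j_xx+\sigma^j_yKx)\,dW^j .
\end{equation}
For a progressive process $\zeta$ with four components and an $\cF_\tau$-measurable vector $a$, put
\[
\cT N=(x,Kx,0,0),\qquad
\cS\zeta=\zeta+\cT\Big(\int_0^\cdot b_z\zeta\,dt+\int_0^\cdot\sigma_z^j\zeta\,dW^j\Big),\qquad
\Phi^\tau a=\cT(a1_{[\tau,T]}).
\]
All inputs below have moments of every order. Fix a weight $\eta\in L^2(0,T)$ with $\eta\ge1$. For a measurable process $z=(x,y,u,v)$, not necessarily adapted, set
\[
[z]_r^2=\int_0^T\eta(t)\|z_t\|_r^2\,dt+\|x_T\|_r^2,\qquad \|z\|_{\infty,r}=\sup_t\|z_t\|_r .
\]
Minkowski's inequality gives $\|(Kx)_t\|_r\le M\sup_{s\le t}\|x_s\|_r$. With the Burkholder--Davis--Gundy inequality, Picard iteration then solves \eqref{lin} uniquely and yields, for $r\ge2$,
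\begin{equation}\label{bound}
[\cT N]_r+\|\cT N\|_{\infty,r}\le C\|N\|_{\infty,r},\qquad [\cS\zeta]_r\le C[\zeta]_r .
\end{equation}
Uniqueness has a consequence that we use often. If $N$ and $\zeta$ vanish on $[0,\tau)$ and $\xi$ is an $\cF_\tau$-measurable scalar, then
\begin{equation}\label{module}
\cT(\xi N)=\xi\,\cT N,\qquad \cS(\xi\zeta)=\xi\,\cS\zeta .
\end{equation}

For an interval $I=[s_I,t_I)$, write $\Phi^I=\Phi^{t_I}$, $k_I(t)=\int_I|k(t,s)|ds$ and $l_I(t)=\int_I|l(t,s)|ds$. Define
\[
\mu_I=|I|+\Big(\int_0^T\eta k_I^2\Big)^{1/2},\qquad
\nu_I=|I|+\Big(\int_0^T\eta\,l_I^2\Big)^{1/2},\qquad
\omega_I=\mu_I+\Big(\int_I\eta\Big)^{1/2}.
\]
These quantities are subadditive in $I$, and $\omega_I\ge|I|^{1/2}$.

\head{Lemma 2.2} If $N$ vanishes on $[0,s_I)$ and is constant on $[t_I,T]$, then
\begin{align}
[\cT N-\Phi^IN_T]_r&\le C\omega_I\|N\|_{\infty,r},\label{loc1}\\
\Big[1_{[t_I,T]}\Big(\cT N-\Phi^I\Big(N_T+\int_I\sigma_x^jN\,dW^j\Big)\Big)\Big]_r&\le C(\mu_I+|I|^{1/2}\omega_I)\|N\|_{\infty,r}.\label{loc2}
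\end{align}

\pf Let $N'=N1_I$. Subtracting $N'$ from the solution of \eqref{lin} with input $N'$ shows that
\[
\cT N-\Phi^IN_T=\cT N'=\cS(N',0,0,0)+\cS(0,KN',0,0).
\]
By \eqref{bound}, the norms of the last two terms are at most $C\omega_I\|N\|_{\infty,r}$ and $C\mu_I\|N\|_{\infty,r}$. This proves \eqref{loc1}. On $[t_I,T]$, the first of them equals $\cT(\int_0^\cdot b_xN'dt)+\cT(\int_0^\cdot\sigma^j_xN'dW^j)$. Apply \eqref{bound} to the drift part and \eqref{loc1} to the martingale part to get \eqref{loc2}. \done

\section{The Maximum Principle}

Let $u^*$ minimize \eqref{cost} among admissible controls, and let $X^*,Z^*$ be the corresponding processes. The Hamiltonian is
\[
H(t,z,p,q)=\ip p{b(t,z)}+\ip{q^j}{\sigma^j(t,z)}+f(t,z).
\]
From now on, derivatives are evaluated at $(t,Z^*_t,p_t,q_t)$, or at $X_T^*$. The adjoint equation is
\begin{equation}\label{adj}
-dp_t=\Big[H_x(t)+E_t\int_t^Tk(s,t)^\top H_y(s)\,ds\Big]dt-q^j_t\,dW^j_t,\qquad p_T=g_x .
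\end{equation}
We put
\[
\Lambda_t=H_u(t)+E_t\int_t^Tl(s,t)^\top H_v(s)\,ds .
\]
Under (H3), define the symmetric matrices $P_t$ and $\HH(t)$ by
\begin{gather*}
\mathsf B(z,z')=\int_0^T\ip{H_{zz}z_t}{z'_t}dt+\ip{g_{xx}x_T}{x_T'},\\
\ip{P_ta}{a'}=E_t\,\mathsf B(\Phi^ta,\Phi^ta'),\qquad \HH=H_{zz}+(\sigma^j_z)^\top P\,\sigma_z^j .
\end{gather*}
For $k=0$ this is the usual representation of Peng's second order adjoint process. The block $\HH_{uv}$ has rows indexed by $u$ and columns by $v$, and similarly for the other blocks. The cones of critical and of degenerate directions are
\[
V_t=\{c(a-u_t^*):c\ge0,\ a\in U,\ \ip{\Lambda_t}{a-u^*_t}=0\},\qquad
V_t^0=\{a\in V_t:\ip{\HH_{uu}(t)a}a=0\}.
\]

We say that $l$ has \emph{order} $\alpha\in(0,1]$ and \emph{leading coefficient} $\lambda$ if, for every $\delta>0$,
\[
|l(t,s)|\le C_\delta(t-s)^{\alpha-1}\quad(\delta\le s<t),\qquad\text{and}\qquad
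\lim_{s\uparrow t}(t-s)^{1-\alpha}l(t,s)=\lambda(t)\quad\text{for a.e. }t .
\]
The coefficient may vanish. The same terms apply to $k$.

\head{Theorem 3.1} Assume (H1) and (H2), and let $u^*$ be optimal.
\begin{itemize}
\item[(i)] Equation \eqref{adj} has a unique adapted solution with $E\sup_t|p_t|^2+E\int_0^T|q_t|^2dt<\infty$. For a.e.\ $(t,\omega)$ we have $\ip{\Lambda_t}{a-u_t^*}\ge0$ for all $a\in U$.
\end{itemize}
If (H3) also holds, the following statements are true for a.e.\ $(t,\omega)$.
\begin{itemize}
\item[(ii)] $\ip{\HH_{uu}a}a\ge0$ for all $a\in V_t$.
\item[(iii)] Let $k$ have order $\beta<1$ and leading coefficient $\kappa$. If $\beta\ge\frac12$, let $l$ have some order $\alpha>\beta-\frac12$. Then
\begin{equation}\label{equality}
\ip{a'}{\HH_{uy}\,\kappa\,\sigma_u^j\,a}=0\qquad\text{for all }a\in V_t^0,\ a'\in V_t,\ 1\le j\le m .
\end{equation}
\item[(iv)] Let $l$ have order $\alpha<1$ and leading coefficient $\lambda$, and put $G=\HH_{uv}(t)\lambda(t)$. Then for every step function $\phi:[0,1]\to V_t^0$,
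\begin{equation}\label{copos}
\int_0^1\int_0^s(s-s')^{\alpha-1}\ip{\phi(s)}{G\phi(s')}\,ds'ds\ge0 .
\end{equation}
In particular, whenever the linear span of $a,a'$ lies in $V_t^0$,
\begin{equation}\label{sector}
|\ip a{Ga'}-\ip{a'}{Ga}|\le\cot\frac{\pi\alpha}2\,\big(\ip a{Ga}+\ip{a'}{Ga'}\big).
\end{equation}
\item[(v)] Let $l$ have order $\alpha<\frac12$ and leading coefficient $\lambda$. If $a\in V_t^0$ and $\HH_{vu}a=0$, then $\ip{\HH_{vv}\lambda a}{\lambda a}\ge0$.
\item[(vi)] Let $l$ have order $1$ and leading coefficient $\lambda$. Then the bilinear form of $H_{ux}b_u+H_{uv}\lambda$ is symmetric on every linear subspace of $V_t^0$ on which all $\sigma_u^j$ vanish.
\end{itemize}

\head{Remark 3.2} Part (i) is the principle of \cite{LH}, with the adjoint equation solved for every horizon and all coefficient bounds. Part (ii) is the expected Legendre condition. The main results are (iii) and (iv). Inequality \eqref{sector} says that $c^*Gc$, for $c=a+\mathrm ia'$, lies in the sector $|\arg|\le(1-\alpha)\pi/2$. In (iv)--(vi), the kernel $k$ needs only (H1). The kernels $(t-s)^{\alpha-1}$ and $t^{-\alpha}(t-s)^{\alpha-1}$ have order $\alpha$, and the moving average kernel $1/t$ of \cite{LH} has order $1$.

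\medskip
We begin with the adjoint equation.

\head{Lemma 3.3} Equation \eqref{adj} has a unique solution in the class stated in (i).

\pf Let $a\ge0$ be a measurable process and $0\le\xi\in L^2$. Since $E[\xi\int E_ta_t\,dt]=E\int(E_t\xi)a_t\,dt$, Doob's inequality gives $\|\int_\tau^TE_ta_t\,dt\|_2\le2\|\int_\tau^Ta_t\,dt\|_2$. By Fubini's theorem and (H1),
\begin{equation}\label{proj}
\Big\|\int_\tau^TE_t\int_t^T|k(s,t)|a_s\,ds\,dt\Big\|_2\le2M\Big\|\int_\tau^Ta_s\,ds\Big\|_2 .
\end{equation}
Insert a progressive square integrable pair $(p,q)$ into the drift of \eqref{adj}. By \eqref{proj} and martingale representation, the resulting equation has a unique solution $(p',q')$ in the stated class.

Take two pairs. Let $e(t)$ be the mean square of their difference at time $t$, and let $e'(t)$ be that of their images. For $c>0$ and $\tau\in(-\infty,T]$, \eqref{proj} and the Cauchy--Schwarz inequality give
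\[
\int_{\tau^+}^Te'(t)\,dt\le CE\Big(\int_{\tau^+}^T(|\Delta p_t|+|\Delta q_t|)\,dt\Big)^2\le\frac Cc\int_{\tau^+}^T\mathrm e^{c(t-\tau)}e(t)\,dt .
\]
Multiply by $2c\,\mathrm e^{2c\tau}$ and integrate in $\tau$. This yields $\int_0^T\mathrm e^{2ct}e'\,dt\le\frac{2C}c\int_0^T\mathrm e^{2ct}e\,dt$. So the map is a contraction for large $c$. \done

We now choose $\eta(t)=1+\|p_t\|_2+\|q_t\|_2$ and put $B=E\,\mathsf B$. Under (H3), $\|H_{zz}(t)\|_2\le C\eta(t)$, so H\"older's inequality gives
\begin{equation}\label{Bbound}
|B(z,z')|\le C[z]_4[z']_4,\qquad\|\mathsf B(z,z')\|_{4/3}\le C[z]_8[z']_8 .
\end{equation}
By \eqref{loc1}, the map $t\mapsto\Phi^ta$ is continuous for $[\,\cdot\,]_8$. Hence $P$ has a progressive version, and $\|\HH(t)\|_{4/3}\le C\eta(t)$. By \eqref{module}, $B(\Phi^ta,\Phi^ta')=E\ip{P_ta}{a'}$ also for $\cF_t$-measurable $a,a'$.

For a bounded progressive process $w$, put
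\[
z^w=\cS(0,0,w,Lw),\qquad \check z^w=\cS(0,0,0,Lw),\qquad
\hat z^w=\check z^w+\cT\Big(\int_0^\cdot(b_u-\sigma_x^j\sigma_u^j)w\,dt\Big).
\]
Let $\cV$ be the set of such $w$ for which, a.e., $\ip\Lambda w=0$ and $u^*+cw\in U$ with some constant $c>0$. It is a convex cone, stable under multiplication by bounded nonnegative progressive scalars. Let $\cV^0$ consist of the $w\in\cV$ with $\ip{\HH_{uu}w}w=0$ a.e.

\head{Lemma 3.4} If $w$ is bounded and progressive and $u^*+w\in U$, then $E\int_0^T\ip\Lambda w\,dt\ge0$. Under (H3), $B(z^w,z^w)\ge0$ for every $w\in\cV$.

\pf Let $Z^*+\varepsilon z^\varepsilon$ correspond to the admissible control $u^*+\varepsilon w$. Then $z^\varepsilon$ solves the equation of $z^w$, with $b_z,\sigma_z$ replaced by their averages over the segment from $Z^*$ to $Z^*+\varepsilon z^\varepsilon$. So $\|z^\varepsilon\|_{\infty,r}\le C_r$ for all $r$. The averages therefore converge boundedly in measure, and $\|z^\varepsilon-z^w\|_{\infty,r}\to0$. It\^o's formula for $\ip p{x^\varepsilon}$ and Fubini's theorem, which applies by (H1), give
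\begin{align*}
J(u^*+\varepsilon w)-J(u^*)={}&\varepsilon E\int_0^T\ip\Lambda w\,dt
+E\int_0^T\big[H(Z^*+\varepsilon z^\varepsilon)-H(Z^*)-\varepsilon\ip{H_z}{z^\varepsilon}\big]dt\\
&+E\big[g(X_T^*+\varepsilon x_T^\varepsilon)-g(X^*_T)-\varepsilon\ip{g_x}{x_T^\varepsilon}\big].
\end{align*}
By Taylor's formula and uniform integrability, the last two terms sum to $o(\varepsilon)$ under (H2), and to $\frac12\varepsilon^2B(z^w,z^w)+o(\varepsilon^2)$ under (H3). \done

Lemmas 3.5--3.8 assume (H3). Let $\cD_n$ be the partition of $[0,T)$ into intervals of length $h=T2^{-n}$, and call their endpoints dyadic. Sums over $I$ run over $\cD_n$. For a process, $O(c)$ denotes a term with $[\,\cdot\,]_8\le Cc$; for a random variable, the norm is $\|\cdot\|_8$.

Given a dyadic $\delta\ge0$, take $n$ so large that $\delta$ is a grid point. Let $\mu_n^2$ and $\nu_n^2$ be the sums of $\mu_I^2$ and $\nu_I^2$ over $I\subset[\delta,T)$. Unless a $\delta$ is specified, we take $\delta=0$. Since $\sum_Ik_I(t)^2\le M\max_Ik_I(t)\to0$, and likewise for $l$, dominated convergence gives
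\begin{equation}\label{energy}
\sum_I\omega_I^2\le C,\qquad\mu_n\downarrow0,\qquad\nu_n\downarrow0 .
\end{equation}
Suppose that $l$ has order $\alpha$ and $\delta>0$. If $I\subset[\delta,T)$ and $t\in I+ih$, then $l_I(t)\le Ch^\alpha(1+i)^{\alpha-1}$. Hence
\begin{equation}\label{rates}
\nu_n\le Ch^\alpha\quad(\alpha<\tfrac12),\qquad\nu_n\le C(nh)^{1/2}\quad(\alpha\ge\tfrac12).
\end{equation}
The same holds for $\mu_n$ when $k$ has order $\beta$.

\head{Lemma 3.5} For each $I\in\cD_n$, let $a^I$ be an $\cF_{s_I}$-measurable vector, and let $\zeta^I$ be a $\mathcal B([0,T])\otimes\cF_{s_I}$-measurable process vanishing outside $[t_I,T)$. Let $\theta^j,\gamma^j$ be progressive, with $\gamma$ bounded. Put $\rho_I=\|a^I\|_8+[\zeta^I]_8+(\int_I\|\theta_t\|_8^2dt)^{1/2}$ and $\rho^2=\sum_I\rho_I^2$. Then
\[
\Big|\sum_IB\Big(\Phi^I\Big(a^I+\int_I\theta^jdW^j\Big)+\cS\zeta^I,\ \Phi^I\int_I\gamma^{j'}dW^{j'}\Big)-E\int_0^T\ip{P\theta^j}{\gamma^j}dt\Big|\le Cnh^{1/2}\rho\,\sup|\gamma| .
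\]

\pf By linearity we may take $\gamma^j=c^je$, with scalar processes $|c^j|\le1$ and a fixed unit vector $e$. Put
\[
\xi_I=\int_Ic^jdW^j,\qquad\tilde a^I=\xi_I\Big(a^I+\int_I\theta^jdW^j\Big)-\int_Ic^j\theta^jdt,\qquad
\tilde z^I=\Phi^I\tilde a^I+\cS(\xi_I\zeta^I).
\]
Move $\xi_I$ to the first argument of $B$ by \eqref{module}. The term indexed by $I$ becomes
\[
B(\tilde z^I,\Phi^Ie)+\int_IB(\Phi^I\theta_t^j,\Phi^I\gamma_t^j)\,dt .
\]
By \eqref{loc1}, replacing $\Phi^I$ by $\Phi^t$ in the integral costs at most $C\omega_Ih^{1/2}\rho_I$. These errors sum to at most $Ch^{1/2}\rho$, and the new integrand is $E\ip{P_t\theta_t^j}{\gamma_t^j}$.

It remains to bound $\sum_IB(\tilde z^I,\Phi^Ie)$. The variables $\tilde a^I$, and $\xi_I\zeta_t^I$ for each fixed $t$, are martingale differences along the grid. Also $\|\tilde a^I\|_4+[\xi_I\zeta^I]_4\le Ch^{1/2}\rho_I$. Burkholder's inequality gives $\|\sum d_i\|_4^2\le C\sum\|d_i\|_4^2$ for martingale differences $d_i$. Together with \eqref{bound}, this shows that for every dyadic interval $D$ of level at most $n$,
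\[
\Big[\sum_{I\subset D}\tilde z^I\Big]_4^2\le Ch\sum_{I\subset D}\rho_I^2 .
\]
Let $\hat D$ be the parent of $D$. Telescoping along the ancestors of each $I$ gives
\[
\sum_IB(\tilde z^I,\Phi^Ie)=B\Big(\sum_I\tilde z^I,\Phi^Te\Big)+\sum_{i=1}^n\sum_{D\in\cD_i}B\Big(\sum_{I\subset D}\tilde z^I,\ \Phi^De-\Phi^{\hat D}e\Big).
\]
By \eqref{loc1}, $[\Phi^De-\Phi^{\hat D}e]_4\le C\omega_{\hat D}$. By \eqref{Bbound}, \eqref{energy} and the Cauchy--Schwarz inequality, each of the $n+1$ levels contributes at most $Ch^{1/2}\rho$. \done

\head{Lemma 3.6} Let $\zeta$ be progressive, with zero first component and $|\zeta|\le1$. Then
\begin{equation}\label{diag}
\Big|\sum_IB\big(\cS(\zeta1_I),\cS(\zeta1_I)\big)-E\int_0^T\ip{\HH\zeta}\zeta dt\Big|\le Cnh^{1/2}.
\end{equation}
For each $I$, let $\chi^I$ be progressive and $\mathcal B([0,T])\otimes\cF_{s_I}$-measurable, with zero first component. Let $A^I$ be adapted, continuous and constant after $s_I$. Suppose that both vanish before $s_I-h$, and put $\rho_I=[\chi^I]_8+\|A^I\|_{\infty,8}$. Then
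\begin{equation}\label{off}
\Big|\sum_IB\big(\cS\chi^I+\cT A^I,\cS(\zeta1_I)\big)-\sum_IE\int_I\ip{\HH\chi^I}\zeta dt\Big|\le Cnh^{1/2}\Big(\sum_I\rho_I^2\Big)^{1/2}.
\end{equation}

\pf By \eqref{loc1},
\begin{equation}\label{short}
\cS(\zeta1_I)=\zeta1_I+\Phi^I\int_I\sigma_z^j\zeta\,dW^j+O(h^{1/2}\omega_I).
\end{equation}
The first two terms are $O(\omega_I)$ and have disjoint time supports. So \eqref{diag} follows from \eqref{energy} and Lemma 3.5 with $\theta^j=\gamma^j=\sigma_z^j\zeta$.

For \eqref{off}, let $N^I=A^I+\int_0^{\cdot\wedge t_I}(b_z\chi^Idt+\sigma_z^j\chi^IdW^j)$. Then $\|N^I\|_{\infty,8}\le C\rho_I$, and
\[
\cS\chi^I+\cT A^I=\chi^I1_{[0,t_I)}+\cT N^I+\cS(\chi^I1_{[t_I,T)}).
\]
Pair this with the three terms of \eqref{short}. The last gives an error of at most $Ch^{1/2}\omega_I\rho_I$. The first gives $E\int_I\ip{H_{zz}\chi^I}\zeta dt$, up to $C\rho_I\int_I\eta$, and $\sum_I(\int_I\eta)^2\le Ch$. For the second, \eqref{loc1} gives
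\[
\cT N^I=\Phi^I\Big(N^I_{s_I}+\int_I\sigma_z^j\chi^IdW^j\Big)+O\big(\rho_I\,\omega_{[(s_I-h)^+,t_I)}\big).
\]
The remainder is paired with a term $O(h^{1/2})$, so its total is within the claimed bound. Lemma 3.5 with $\theta^j=\sum_I1_I\sigma_z^j\chi^I$ handles the rest. \done

For a given bounded $w$, we abbreviate $z^{w1_I},\check z^{w1_I},\hat z^{w1_I}$ to $z^I,\check z^I,\hat z^I$. Since $z^I=\cS(0,0,w1_I,0)+\check z^I$ and $\check z^I=O(\nu_I)$, \eqref{diag} and \eqref{energy} imply
\begin{equation}\label{legendre}
\lim_{n\to\infty}\sum_IB(z^I,z^I)=E\int_0^T\ip{\HH_{uu}w}w\,dt .
\end{equation}
The next lemma shows that a later critical variation sees the noise of a degenerate variation only as a drift.

\head{Lemma 3.7} Let $\tau<T$ be dyadic. Let $w\in\cV^0$ vanish on $[\tau,T]$, and let $w'\in\cV$ vanish on $[0,\tau)$. Then, for every $j$ and every $\cF_\tau$-measurable scalar $\xi$ with finite moments,
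\begin{equation}\label{orth1}
B\Big(\xi\,\cT\Big(\int_0^\cdot\sigma_u^jw\,dt\Big),z^{w'}\Big)=0 .
\end{equation}
Moreover,
\begin{equation}\label{orth2}
B(z^w,z^{w'})=B(\hat z^w,z^{w'}).
\end{equation}

\pf Write $z'=z^{w'}$, $\gamma^j=\sigma_u^jw$ and $W_I=W_{t_I}-W_{s_I}$. Note that $B(z,z')$ depends only on the restriction of $z$ to $[\tau,T]$. All intervals in this proof lie in $[0,\tau)$.

\emph{Step 1.} A quadratic form that is nonnegative on a convex cone satisfies $B(z_1,z_2)\ge-B(z_1,z_1)^{1/2}B(z_2,z_2)^{1/2}$ on that cone. Fix $j$ and a sign, and let $\xi_I=(\pm W_I^j)^+$. Apply this inequality to the variations $w1_I$ and $(\xi_I\wedge c)w'$, use \eqref{module}, and let $c\to\infty$. We get
\[
B(\xi_Iz^I,z')\ge-Ch^{1/2}B(z^I,z^I)^{1/2}.
\]
Since $w\in\cV^0$, \eqref{legendre} and the Cauchy--Schwarz inequality give $\liminf_n\sum_IB(\xi_Iz^I,z')\ge0$.

On $[\tau,T]$, \eqref{short} gives $z^I=\Phi^I\int_I\gamma^{j'}dW^{j'}+O(h^{1/2}\omega_I+\nu_I)$. After multiplication by $\xi_I$ and summation, the remainders have $[\,\cdot\,]_4\le C(h^{1/2}+\nu_n)\to0$. The main terms sum to $\cT N^n$, where
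\[
N^n_t=\sum_{t_I\le t}\xi_I\int_I\gamma^{j'}dW^{j'}\longrightarrow\pm\frac12\int_0^t\gamma^j\,ds\qquad\text{in }\|\cdot\|_{\infty,4}.
\]
To check this limit, suppose first that $\gamma$ is a bounded adapted dyadic step process. Each summand then has conditional mean $\pm\frac h2\gamma^j_{s_I}$, and the centred summands are martingale differences of size $O(h)$. The general case follows by density, because both sides are bounded by $C(\int\|\gamma_t\|_8^2dt)^{1/2}$ uniformly in $n$.

The two signs together give \eqref{orth1} for $\xi=1$. For bounded $\xi$, replace $w'$ by $\xi^\pm w'$. Truncation gives the general case.

\emph{Step 2.} For $I\subset[h,\tau)$, let $I'=I-h$, $A^{I,j}=h^{-1}\int_0^\cdot\gamma^j1_{I'}dt$ and $\bar\gamma_I^j=A^{I,j}_T$. By \eqref{orth1} applied to $w1_{I'}$, we have $\sum_IB(W_I^j\,\cT A^{I,j},z')=0$. Apply \eqref{loc2} on $I'\cup I$. After multiplication by $W_I^j$ and summation, the remainders have $[\,\cdot\,]_4\le C(\mu_n+h^{1/2})$ on $[\tau,T]$. Hence $B(\cT\tilde N^n,z')\to0$, where
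\[
\tilde N^n_t=\sum_{t_I\le t}W_I^j\Big(\bar\gamma_I^j+\int_{I'\cup I}\sigma_x^{j'}A^{I,j}dW^{j'}\Big).
\]
The variables $W_I^j\int_{I'\cup I}\sigma_x^{j'}A^{I,j}dW^{j'}-\int_I\sigma_x^j\bar\gamma_I^j\,dt$ are martingale differences of size $O(h)$. The lagged averages $\sum_I1_I\bar\gamma_I^j$ converge to $\gamma^j$ in $L^8(dt\otimes d\mathbb P)$. Therefore
\[
\tilde N^n\longrightarrow N:=\int_0^\cdot\gamma^jdW^j+\int_0^\cdot\sigma_x^j\gamma^jdt\qquad\text{in }\|\cdot\|_{\infty,4},
\]
and $B(\cT N,z')=0$. Since $z^w-\hat z^w=(0,0,w,0)+\cT N$, this proves \eqref{orth2}. \done

\head{Lemma 3.8} Let $w\in\cV^0$ vanish on $[0,\delta)$, with $|w|\le1$. Then, with $C$ independent of $w$ and $n$,
\begin{equation}\label{master}
2\sum_IE\int_I\ip w{\HH_{uv}L(w1_I)}dt+\sum_IB(\check z^I,\check z^I)\ge-Cnh^{1/2}\nu_n .
\end{equation}

\pf Let $\mathcal E_n$ be $\sum_IB(z^I,z^I)$ minus the left side of \eqref{master}. The two terms on that side are bounded by $C\nu_n$ and $C\nu_n^2$. So $\mathcal E_n\to0$ by \eqref{legendre}.

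Split each interval of $\cD_{n-1}$ into its left half $I'$ and right half $I$. By \eqref{orth2},
\[
\mathcal E_{n-1}-\mathcal E_n=2\sum\Big[B(\hat z^{I'},z^I)-B(\check z^{I'},\check z^I)-E\int_I\ip w{\HH_{uv}L(w1_{I'})}dt\Big].
\]
Substitute $z^I=\cS(0,0,w1_I,0)+\check z^I$. We have $|B(\hat z^{I'}-\check z^{I'},\check z^I)|\le Ch\nu_I$, and these terms sum to at most $Ch^{1/2}\nu_n$. To the remaining terms apply \eqref{off} with
\[
\zeta=(0,0,w,0),\qquad\chi^I=(0,0,0,L(w1_{I'})),\qquad A^I=\int_0^\cdot(b_u-\sigma_x^j\sigma_u^j)w1_{I'}\,dt
\]
for right halves, and with $\chi^I=0$, $A^I=0$ for left halves. Here $\rho_I\le C\nu_{I'}$, and intervals before $\delta$ contribute nothing. So $|\mathcal E_{n-1}-\mathcal E_n|\le Cn2^{-n/2}\nu_n$. Summing over all finer levels and using the monotonicity of $\nu_n$, we obtain $|\mathcal E_n|\le Cnh^{1/2}\nu_n$. Finally, $\sum_IB(z^I,z^I)\ge0$ by Lemma 3.4. \done

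\head{\emph{Proof of Theorem 3.1}:} For (i), use Lemma 3.3, and apply Lemma 3.4 to $w=1_A(a-u^*)/(1+|a-u^*|)$. Here $A$ is any progressive set, and $a$ runs through a countable dense subset of $U$.

For the other parts we use the measurable selection theorem \cite[Chapter III]{CV}. It states that a product-measurable subset of $\Xi\times\R^N$, where $\Xi$ is a finite measure space, has a projection on $\Xi$ that is measurable for the completion, and admits a measurable selection a.e.\ on that projection. We take $\Xi=[0,T]\times\Omega$ with the progressive $\sigma$-field.

Each assertion is a homogeneous Borel condition on finitely many directions; in (iv), it suffices to consider the countably many rational partitions. If an assertion fails on a set of positive measure, we select violating directions $a$ with $|a|\le1$ and $u^*+a\in U$, and in (vi) also with $u^*-a\in U$. We set them to zero elsewhere, and on $[0,\delta)$ for a small dyadic $\delta>0$. It is therefore enough to prove each assertion, integrated against $dt\otimes d\mathbb P$, for such processes. In particular, (ii) follows from Lemma 3.4 and \eqref{legendre}.

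Two elementary limits will be used. First, suppose that $l$ has order $\alpha$ and that $a$ is one of these processes. At almost every $t$, and for every $c>0$,
\begin{equation}\label{blow}
h^{-\alpha}\int_{t-ch}^t\big\|l(t,s)a_s-(t-s)^{\alpha-1}\lambda(t)a_t\big\|_8\,ds\to0 .
\end{equation}
Indeed, almost every $t$ is a Lebesgue point of the bounded map $s\mapsto a_s\in L^8(\Omega)$. Second, let $\{\cdot\}$ denote the fractional part. For $F\in L^1(0,T)$ and bounded measurable $\psi$,
\begin{equation}\label{fejer}
\int_0^TF(t)\psi(\{t/h\})\,dt\to\int_0^TF\,dt\int_0^1\psi\,ds .
\end{equation}
The limits in $t$ below are dominated by $C\eta(t)$.

\medskip
\emph{Proof of (iii).} Take $w\in\cV^0$ and $w'\in\cV$ as above. Fix $j$ and put $\gamma=\sigma_u^jw$. Consider an interval $I$ with $\tau:=s_I\ge\delta+(d+1)h$, and define
\[
(x^i,Kx^i,0,0)=\cT\Big(h^{-1}\int_0^\cdot\gamma1_{[\tau-ih,\tau)}\,dt\Big),\qquad i=1,\dots,d+1 .
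\]
The $d+1$ vectors $x_\tau^i\in\R^d$ are linearly dependent. Choose an $\cF_\tau$-measurable unit vector $\xi^I\in\R^{d+1}$ with $\sum_i\xi^I_ix_\tau^i=0$. This combination has zero state at time $\tau$, so only its memory survives. More precisely, restarting \eqref{lin} at $\tau$ and using \eqref{module}, we find that on $[\tau,T]$,
\[
\sum_i\xi^I_i(x^i,Kx^i,0,0)=\cS(0,y^I,0,0),\qquad y_t^I=1_{\{t\ge\tau\}}\sum_i\xi_i^I\int_0^\tau k(t,s)x^i_s\,ds .
\]
The process $\chi^I=(0,y^I,0,0)$ satisfies the assumptions of Lemma 3.6, and $\sum_I[\chi^I]_8^2\le C\mu_n^2$.

Let $\epsilon$ be the sign of $\ip{w'}{\HH_{uy}y^I}$ on each such $I$, and zero elsewhere. Applying \eqref{orth1} with $\epsilon^\pm w'1_I$ in place of $w'$ gives $B(\cS\chi^I,z^{\epsilon w'1_I})=0$. Since $\check z^{\epsilon w'1_I}=O(\nu_I)$, \eqref{off} yields
\begin{equation}\label{small}
\sum_IE\int_I|\ip{w'}{\HH_{uy}y^I}|\,dt\le C\mu_n(nh^{1/2}+\nu_n)=o(h^\beta).
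\end{equation}
For $\beta<\frac12$, the last step uses $\mu_n\le Ch^\beta$ and $\nu_n\to0$. For $\beta\ge\frac12$, \eqref{rates} bounds the middle term by $Cn^{3/2}h^{\min(1,\alpha+1/2)}$, and this exponent exceeds $\beta$.

Let $t>\delta$ be a Lebesgue point of $\gamma$, and let $I$ contain $t$. On $[0,\tau]$, $x^i$ differs from its input by $O(h^{1/2})$. So $x^i_{\tau+hs}=(s+i)^+\gamma_t+o(1)$ in $L^8$, uniformly in $s\in[-d-1,0]$. Hence, for a.e.\ $t>\delta$,
\[
h^{-\beta}y_t^I=\kappa(t)\gamma_t\sum_i\xi_i^I\psi_i(\{t/h\})+o(1),
\]
where
\[
\psi_i(\varrho)=\int_{-i}^0(\varrho-s)^{\beta-1}(s+i)\,ds=\frac{(\varrho+i)^{\beta+1}-\varrho^{\beta+1}}{\beta(\beta+1)}-\frac{i\varrho^\beta}\beta .
\]
The $\psi_i$ are linearly independent on $(0,1)$. Indeed, they continue analytically to the upper half-plane, and since $\beta<1$, only $\psi_i$ has an unbounded second derivative near the real point $-i$. By compactness, $\int_0^1|\sum_i\xi_i\psi_i|\ge c_0>0$ for all unit vectors $\xi$.

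Put $F=|\ip{w'}{\HH_{uy}\kappa\gamma}|$. By \eqref{small}, $\sum_IE\int_IF\,|\sum_i\xi_i^I\psi_i(\{t/h\})|\,dt\to0$. We may replace $F$ by its time averages over the intervals $I$, since these converge to $F$ in $L^1(dt\otimes d\mathbb P)$. It follows that $c_0E\int_0^TF\,dt\le0$. This proves \eqref{equality}.

\medskip
\emph{Proof of (iv).} Let $\phi_t(s)=\sum_ia^i_t1_{\Delta_i}(s)$, where $(\Delta_i)$ is a fixed finite partition of $[0,1]$ into intervals and $a^i\in\cV^0$. At level $n$, apply Lemma 3.8 to $w_t=\phi_t(\{t/h\})$, which belongs to $\cV^0$. By \eqref{rates} and $\alpha<1$, both $\nu_n^2$ and $nh^{1/2}\nu_n$ are $o(h^\alpha)$. By \eqref{blow}, for a.e.\ $t$ and the interval $I$ containing it,
\[
h^{-\alpha}L(w1_I)_t=\lambda(t)\int_0^{\{t/h\}}(\{t/h\}-s')^{\alpha-1}\phi_t(s')\,ds'+o(1).
\]
Divide \eqref{master} by $h^\alpha$ and use \eqref{fejer}. This gives the integrated form of \eqref{copos}, and hence \eqref{copos}.

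Now suppose that the span of $a,a'$ lies in $V_t^0$. By density and scaling, \eqref{copos} holds on every interval $[0,R]$ for $\phi(s)=a\cos s+a'\sin s$. Put $\vartheta=\pi\alpha/2$. As $s\to\infty$,
\[
\int_0^s\varrho^{\alpha-1}\phi(s-\varrho)\,d\varrho=\Gamma(\alpha)\phi(s-\vartheta)+o(1).
\]
Dividing by $R$ and letting $R\to\infty$, we obtain
\[
\cos\vartheta\,\big(\ip a{Ga}+\ip{a'}{Ga'}\big)+\sin\vartheta\,\big(\ip{a'}{Ga}-\ip a{Ga'}\big)\ge0 .
\]
Exchanging $a$ and $a'$ gives \eqref{sector}.

\medskip
\emph{Proof of (v).} Let $w\in\cV^0$ satisfy $\HH_{vu}w=0$, and put $v^I=L(w1_I)$. The first sum in \eqref{master} vanishes, and $nh^{1/2}\nu_n=o(h^{2\alpha})$. So $\liminf_n h^{-2\alpha}\sum_IB(\check z^I,\check z^I)\ge0$. We claim that
\begin{equation}\label{kelley}
\sum_IB(\check z^I,\check z^I)=\sum_IE\int_0^T\ip{\HH_{vv}v^I}{v^I}dt+o(h^{2\alpha}).
\end{equation}
Fix an integer $c\ge1$, and let $\tilde v^I=v^I1_D$, where $D\in\cD_{n-c}$ contains $I$. Sum the $\tilde v^I$ over those $I$ that occupy a given position in their $D$. The result is bounded by $Ch^\alpha$, so \eqref{diag} applies to it at level $n-c$ after scaling. Adding over the $2^c$ positions proves \eqref{kelley} with $\tilde v^I$ in place of $v^I$ on both sides.

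If $t$ lies in the $i$-th subinterval of its $D$, $0\le i<2^c$, then $\sum_I|v_t^I-\tilde v_t^I|^2\le Ch^{2\alpha}(1+i)^{2\alpha-1}$, with each summand bounded deterministically. By \eqref{fejer},
\[
\limsup_nh^{-2\alpha}\sum_I[(0,0,0,v^I-\tilde v^I)]_8^2\le C2^{c(2\alpha-1)}.
\]
Both quadratic forms in \eqref{kelley} are bounded for $[\,\cdot\,]_8$, and $\nu_n\le Ch^\alpha$. Letting $c\to\infty$ proves the claim.

If $t\in I+ih$, then \eqref{blow} gives $h^{-\alpha}v_t^I=c_i(\{t/h\})\lambda(t)w_t+o(1)$, where $c_i(\varrho)=\int_{(\varrho+i-1)^+}^{\varrho+i}s^{\alpha-1}ds$. These terms are bounded by the square summable sequence $C(1+i)^{\alpha-1}$. By \eqref{fejer}, the right side of \eqref{kelley} divided by $h^{2\alpha}$ tends to
\[
\Big(\int_0^1\sum_{i\ge0}c_i^2\,d\varrho\Big)E\int_0^T\ip{\HH_{vv}\lambda w}{\lambda w}dt .
\]
The first factor is positive, and (v) follows.

\medskip
\emph{Proof of (vi).} Let the processes $a,a'$ span a subspace of the stated kind. Put $\phi_t(s)=a_t\cos2\pi s+a_t'\sin2\pi s$ and $w_t=\phi_t(\{t/h\})$. Then $w\in\cV^0$, $\sigma_u^jw=0$, and $z^I=(0,0,w1_I,0)+\hat z^I$. By Lemma 3.4,
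\begin{equation}\label{goh}
0\le2\sum_IE\int_I\ip w{H_{uz}\hat z^I}dt+\sum_IB(\hat z^I,\hat z^I).
\end{equation}
For $F\in L^1(0,T;L^4(\Omega))$ we have $\sum_I\|\int_IF_s\mathrm e^{2\pi\mathrm is/h}ds\|_4\to0$. This is clear for dyadic step functions and follows in general by density. Hence $\sum_I\|\int_Ib_uw\,ds\|_4\to0$, and $\sum_I\|L(w1_I)_t\|_4\to0$ boundedly for each $t$. Every summand is at most $Ch$. By \eqref{bound} and \eqref{loc1},
\[
\sum_I[\hat z^I]_4^2\le C\sum_I\Big(\Big\|\int_Ib_uw\,ds\Big\|_4^2+h^2\omega_I^2+\int_0^T\eta\,\|L(w1_I)_t\|_4^2\,dt\Big)=o(h).
\]
For $t\in I$, the first component of $\hat z_t^I$ is $\int_{s_I}^tb_uw\,ds+O(h^{3/2})$, and the second is $O(hk_I(t))=o(h)$. Put $G=H_{ux}b_u+H_{uv}\lambda$. Divide \eqref{goh} by $2h$, and use Lebesgue's differentiation theorem, \eqref{blow} and \eqref{fejer}. We get
\[
0\le E\int_0^T\int_0^1\Big\langle\phi_t(s),G\int_0^s\phi_t\Big\rangle ds\,dt=\frac1{4\pi}E\int_0^T\big(\ip{a'}{Ga}-\ip a{Ga'}\big)dt .
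\]
Exchanging $a$ and $a'$ gives equality, and Theorem 3.1 is proved. \done

\head{Remark 3.9} Where $u_t^*$ is interior to $U$, we have $V_t=\R^{d'}$ and $V_t^0=\ker\HH_{uu}$. For kernels as in (iii) and (iv), the optimality system then consists of \eqref{state}, \eqref{adj} and
\[
\left\{\begin{array}{l}
\Lambda_t=0,\qquad\HH_{uu}\ge0,\\[2pt]
\HH_{uy}\kappa\,\sigma_u^j=0\ \text{ on }\ker\HH_{uu},\quad 1\le j\le m,\\[2pt]
\HH_{uv}\lambda\ \text{ satisfies \eqref{sector} on }\ker\HH_{uu}.
\end{array}\right.
\]

\section{Linear quadratic case}

Let $m=1$, $U=\R^d$ and $k=l=(t-s)^{\alpha-1}$, with $0<\alpha<1$. Write $Y=KX$ and $v=Lu$. For constant $d\times d$ matrices $F,G$, consider
\begin{gather}
dX_t=(u_t+FY_t+Gv_t)\,dW_t,\qquad X_0=0,\label{lq1}\\
J(u)=\frac12E\Big[|X_T|^2-\int_0^T\big(|u_t|^2+|FY_t+Gv_t|^2\big)dt\Big].\label{lq2}
\end{gather}
Along $u^*=0$ we have $X^*=0$, $(p,q)=0$ and $\Lambda=0$. It\^o's isometry shows that $P_t$ is the identity matrix. Peng's generalized Hamiltonian $H+\frac12\ip{P\Delta\sigma}{\Delta\sigma}$ therefore equals $-\frac12|u|^2+\frac12|u|^2=0$. So the first order condition of \cite{LH} and the minimum condition of Peng's type both hold, whatever $F$ and $G$ are. Theorem 3.1 decides optimality exactly.

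\head{Theorem 4.1} The control $u^*=0$ is optimal for \eqref{lq1}, \eqref{lq2} if and only if $F=0$ and $G$ satisfies \eqref{sector} for all $a,a'\in\R^d$.

\pf Here $\HH_{uu}=0$, $\HH_{uy}=F$, $\HH_{uv}=G$ and $V_t^0=\R^d$, and $\sigma_u$ is the identity. Necessity follows from parts (iii) and (iv) of Theorem 3.1.

Conversely, if $F=0$, It\^o's isometry gives $J(u)=E\int_0^T\ip u{GLu}dt$. Extend $u$ by zero and replace the kernel by $\mathrm e^{-\varepsilon s}s^{\alpha-1}1_{\{s>0\}}$. Its Fourier transform is $\Gamma(\alpha)(\varepsilon+\mathrm i\xi)^{-\alpha}$, whose argument has modulus at most $\pi\alpha/2$. By \eqref{sector}, $\hat u^*G\hat u$ lies in the sector $|\arg|\le(1-\alpha)\pi/2$. So their product has nonnegative real part. Plancherel's theorem and the limit $\varepsilon\to0$ give $J(u)\ge0=J(0)$. \done

For example, let $d=2$ and $F=0$, and let $G$ be the rotation by an angle $\vartheta\in(0,\pi/2)$. Then $u^*=0$ is optimal exactly when $\vartheta\le(1-\alpha)\pi/2$, so the angle in (iv) cannot be reduced. For every such $\vartheta$, a control $u_t=\psi_ta$ with a fixed vector $a$ and a scalar process $\psi$ has
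\[
J(u)=|a|^2\cos\vartheta\;E\int_0^T\psi\,L\psi\,dt\ge0 .
\]
Thus no variation in a single fixed direction detects the loss of optimality.

\head{Remark 4.2} Part (iii) fails for $\beta=1$. Take $k=1$, $l=0$, $U=\R$, and $dX_t=(1,t)^\top u_t\,dW_t$ with $X_0=0$. Let $g=0$ and $f=u(y^1-tx^1+x^2)$, where superscripts denote components. Since $Y_t^1=tX_t^1-X_t^2$, the cost is identically zero and $u^*=0$ is optimal. However, $V_t^0=\R$ and $\HH_{uy}\kappa\sigma_u=1$.

Part (v) fails for $\frac12<\alpha<1$. Take $l=(t-s)^{\alpha-1}$, $U=[0,1]$, and $dX_t=u_t\,dt$ with $X_0=0$. Let
\[
J(u)=E\Big[\frac{T^{2\alpha-1}}{2\alpha-1}X_T^2-\int_0^Tv_t^2\,dt\Big].
\]
Young's inequality gives $J\ge0$, so $u^*=0$ is optimal. However, $V_t^0=[0,\infty)$, $\HH_{vu}=0$ and $\HH_{vv}=-2$.

We leave open whether (v) holds at $\alpha=\frac12$, whether the condition on $l$ in (iii) can be dropped, and what replaces (vi) in directions that change the diffusion.

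\begin{thebibliography}{99}
\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, SIAM J. Control Optim. 28 (1990), 966--979.
\bibitem{Wang} T. Wang, Backward stochastic Volterra integro-differential equations and applications in optimal control problems, SIAM J. Control Optim. 60 (2022).
\bibitem{Ham1} Y. Hamaguchi, On the maximum principle for optimal control problems of stochastic Volterra integral equations with delay, Appl. Math. Optim. 87 (2023), 42.
\bibitem{Cheng} G. Cheng, Stochastic maximum principle for optimal control of infinitely delayed systems of functional type in infinite dimensions, arXiv:2605.24650.
\bibitem{WY} T. Wang and J. Yong, Spike variations for stochastic Volterra integral equations, SIAM J. Control Optim. 61 (2023), 3608--3634.
\bibitem{Ham2} Y. Hamaguchi, Global maximum principle for optimal control of stochastic Volterra equations with singular kernels: an infinite dimensional approach, arXiv:2503.07514.
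\bibitem{MSWZ} W. Meng, J. Shi, T. Wang and J.-F. Zhang, A general maximum principle for optimal control of stochastic differential delay systems, arXiv:2302.03339.
\bibitem{FLi} F. Li, A global stochastic maximum principle for delayed forward-backward stochastic control systems, arXiv:2601.14138.
\bibitem{Kelley} H. J. Kelley, A second variation test for singular extremals, AIAA J. 2 (1964), 1380--1382.
\bibitem{Goh} B. S. Goh, Necessary conditions for singular extremals involving multiple control variables, SIAM J. Control 4 (1966), 716--731.
\bibitem{BS} J. F. Bonnans and F. J. Silva, First and second order necessary conditions for stochastic optimal control problems, Appl. Math. Optim. 65 (2012), 403--439.
\bibitem{Tang} S. Tang, A second-order maximum principle for singular optimal stochastic controls, Discrete Contin. Dyn. Syst. Ser. B 14 (2010), 1581--1599.
\bibitem{ZZ} H. Zhang and X. Zhang, Pointwise second-order necessary conditions for stochastic optimal controls, Part I: The case of convex control constraint, SIAM J. Control Optim. 53 (2015), 2267--2296.
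\bibitem{FZZ} H. Frankowska, H. Zhang and X. Zhang, First and second order necessary conditions for stochastic optimal controls, J. Differential Equations 262 (2017), 3689--3736.
\bibitem{YM1} S. Sh. Yusubov and E. N. Mahmudov, Optimality conditions of singular controls for systems with Caputo fractional derivatives, J. Ind. Manag. Optim. 19 (2023), 246--264.
\bibitem{YM2} S. Sh. Yusubov and E. N. Mahmudov, Necessary optimality conditions for singular controls of Caputo fractional systems with delay in control, Qual. Theory Dyn. Syst. 24 (2025), 61.
\bibitem{GM} J. J. Gasimov and N. I. Mahmudov, Second-order maximum principle controlled weakly singular Volterra integral equations, Arch. Control Sci. 34 (2024), 863--880.
\bibitem{LH} Y. Li and Y. Han, Stochastic maximum principle for a generalized Volterra control system, arXiv:2312.13516.
\bibitem{DM} K. Du and Q. Meng, A maximum principle for optimal control of stochastic evolution equations, SIAM J. Control Optim. 51 (2013), 4343--4362.
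\bibitem{FHT} M. Fuhrman, Y. Hu and G. Tessitore, Stochastic maximum principle for optimal control of SPDEs, Appl. Math. Optim. 68 (2013), 181--217.
\bibitem{GLS} G. Gripenberg, S.-O. Londen and O. Staffans, Volterra Integral and Functional Equations, Cambridge University Press, 1990.
\bibitem{CV} C. Castaing and M. Valadier, Convex Analysis and Measurable Multifunctions, Lecture Notes in Math. 580, Springer, 1977.
\end{thebibliography}

\end{document}
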